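\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Private Decentralized Optimization with Arbitrary Compressors: Input-Dependent Noise Proportional to Message Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in decentralized optimization often compress a $d$-dimensional vector into $B\ll d$ bits, yet the Gaussian noise that makes the vector private has energy proportional to $d$. This paper shows that a different perturbation replaces $d$ by $B$, for every compressor. We consider algorithms in which each agent speaks at most $T$ times and the compressor's input has Euclidean sensitivity $\Delta$ given the public history. For $\eps\le1$ and $\delta\le1/e$, we make the whole transcript $(\eps,\delta)$-differentially private with mean squared perturbation $O(BT\Delta^2\ln^{3/2}(1/\delta)/\eps^2)$. The exponential mechanism has a quadratic dependence on $B$. If $B\le d$, $BT\ge64\ln(1/\delta)$ and $\delta\le\eps^2/(BT)$, our bound is optimal for the worst compressor up to a factor $O(\sqrt{\ln(1/\delta)})$. The gap becomes a constant when $T$ is at least a fixed power of $1/\delta$. The perturbation depends on the input, which we prove necessary. It may be biased, and we do not give an efficient implementation. Consequences include a non-convex convergence bound whose privacy term counts bits, and private selection among $M$ Euclidean-Lipschitz scores with error growing as $\sqrt{\log M}$.
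\end{abstract}

\section{Introduction}
In decentralized optimization, agents minimize a common objective by exchanging messages computed from local data. These messages have two costs. They occupy bandwidth, and they can reveal the records from which they were computed~\cite{zhu}. With standard methods, both costs grow with the dimension $d$ of the model.

The first cost is reduced by compression. An agent may quantize or sparsify its update~\cite{choco}, encode its difference from a public reference~\cite{ef21}, or stay silent until a triggering condition holds~\cite{lag}. In each case a vector in $\R^d$ is mapped to a message of $B$ bits, often with $B\ll d$. The map is usually nonlinear and discontinuous.

The second cost is controlled by differential privacy (DP)~\cite{dr,huang}. Two standard methods make an arbitrary compressor private. One adds Gaussian noise of variance $\sigma^2$ to each input coordinate, for a total energy $d\sigma^2$. If the whole noisy vector is released, this is asymptotically the best additive noise for small $\delta$~\cite{wei}. The other is the exponential mechanism~\cite{mt}, with each message scored by the distance to an input that produces it, as in inverse sensitivity methods~\cite{asi}. This amounts to a perturbation of energy $O(B^2\sigma^2)$. To our knowledge, $O(\min\{d,B^2\}\sigma^2)$ was the best bound valid for all compressors. It gives no saving once $B\ge\sqrt d$.

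Several works seek a larger saving from the structure of a particular compressor~\cite{farokhi,chen,xie}. A dependence that is linear in the message length, up to logarithms, is known for top-$k$ selection under coordinatewise sensitivity~\cite{qiao}. It is also known for the squared error of projecting onto a fixed codebook~\cite{ntz}, where candidates are compared through linear functions of the data. Huo et al.~\cite{huo} proposed a decentralized algorithm with $\mathtt{Top}_k$ sparsification whose Gaussian variance is reduced by the factor $k/d$. Their proof holds the selected coordinates fixed, although these depend on the perturbed gradient. Their proposal nevertheless suggests a general principle: \emph{the noise should scale with what is transmitted, rather than with the dimension}.

We prove this principle with no assumption on the compressor. Our mechanism gives each message a smooth score, replaces the score by a tangent plane, and evaluates the planes at a Gaussian perturbation of the input. The tangent planes depend on the data and could themselves leak information. We control this leak by placing each point of tangency at the conditional mean of the Gaussian vector given that the corresponding message is selected.

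Our contributions are the following. They concern algorithms whose compressor inputs have bounded Euclidean sensitivity given the public history, with $\eps\le1$ and $\delta\le1/e$.
\begin{itemize}
\item[1)] We construct an input-dependent perturbation (\textbf{Algorithm~\ref{alg}}) that makes the entire transcript $(\eps,\delta)$-DP (\textbf{Theorem~\ref{thm:privacy}}). The network and the compressors are arbitrary.
\item[2)] Its energy is $O(B\sigma^2\sqrt{\ln(1/\delta)})$ in every dimension (\textbf{Theorem~\ref{thm:energy}}). For a variable-length code, $B$ is the length of the message that the unperturbed input would produce. We deduce a convergence bound for accurate compressors (\textbf{Corollary~\ref{cor:conv}}). For Euclidean-Lipschitz scores, we also reduce the selection error of the exponential mechanism from order $\log M$ to $\sqrt{\log M}$ (\textbf{Corollary~\ref{cor:select}}).
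\item[3)] We prove three lower bounds, in parameter ranges stated in \textbf{Theorem~\ref{thm:lower}}. The linear dependence on $B$ is optimal. Input-independent noise can require energy of order $d$ even when $B=1$. Pure DP can require energy of order $B^2$.
\end{itemize}
The construction uses all messages and all cells of the compressor, so it is not computationally efficient in general.

Section~\ref{sec:prelim} formulates the problem, and Section~\ref{sec:alg} develops the mechanism. Sections~\ref{sec:privacy} and~\ref{sec:conv} analyze its privacy and accuracy. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\dist(x,A)$ for the Euclidean distance to a set, and $(x)_+=\max\{x,0\}$. The entropy $H$ and the relative entropy $\KL$ are in nats. The Gaussian law with mean $u$ and identity covariance is $\mathcal N(u,I)$.

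\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Basic Setup}
Each of $n$ agents holds a dataset $\mathcal D_i=(\zeta_i^{(1)},\dots,\zeta_i^{(q)})$. Together they solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\quad
f_i(x)=\frac1q\sum_{j=1}^q l_i(x,\zeta_i^{(j)}).
\end{equation}
Two collections of datasets are \emph{neighboring} if they differ in one record of one agent.

\begin{definition}
A \emph{compressor} is any map $\C$ from $\R^d$ onto a finite set $\Y$, together with real lengths $\ell(y)$ satisfying $\sum_{y}2^{-\ell(y)}\le1$. Its \emph{cells} are the sets $A_y=\C^{-1}(y)$. It is a \emph{$B$-bit compressor} if $\ell\equiv B$.
\end{definition}

For example, $\mathtt{Top}_k$ with $b$-bit values has $B=k(b+\log_2d)$. For an event-triggered rule, silence is one element of $\Y$, and its length may be close to zero.

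\subsection{Compressed Decentralized Algorithms}
An algorithm runs for a bounded number of \emph{turns}. Its random choices, such as activations and sampling masks, are collected in a discrete seed that is independent of the data. The \emph{history} consists of the seed and all earlier messages.

At each turn, the history determines a speaking agent $i$, a compressor $\C$ and a number $\Delta>0$. The agent computes a vector $u$ from the history and $\mathcal D_i$, and sends $\C(u)$. No condition is placed on the communication graph.

\begin{assumption}\label{ass}
Each agent has at most $T$ turns. For every history, replacing one record of the speaking agent changes $u$ by at most $\Delta$ in Euclidean norm.
\end{assumption}

If $\|\nabla l_i\|\le G$ and $x$ is determined by the history, then $u=\nabla f_i(x)$ has $\Delta=2G/q$. The same holds for its difference from a public reference. If $u$ involves a hidden local iterate or an accumulated residual, then $\Delta$ must account for that state and may grow with time.

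\subsection{Privacy and Input Perturbation}
The eavesdropper observes the \emph{transcript}, which is the final history.

\begin{definition}
An algorithm is \emph{$(\eps,\delta)$-DP} if, for all neighboring $\mathcal D,\mathcal D'$ and every set $\mathcal O$ of transcripts,
\[
\Prb\{\mathcal O\mid\mathcal D'\}\le e^\eps\,\Prb\{\mathcal O\mid\mathcal D\}+\delta .
\]
\end{definition}

To obtain privacy, the agent sends $\C(\tilde u)$ for a random vector $\tilde u$. We call $\E\|\tilde u-u\|^2$, conditional on the history, the \emph{energy} of the perturbation. The rest of the algorithm is unchanged. Any analysis that tolerates errors in the compressor's input therefore still applies.

Until Section~\ref{sec:lower}, we assume $0<\eps\le1$ and $0<\delta\le1/e$. We set
\begin{equation}\label{eq:param}
\begin{gathered}
\nu=\ln\frac1\delta,\qquad \sigma=\frac{6\Delta\sqrt{T\nu}}{\eps},\\
r=2+\frac{2\nu}{\max\{1,\ln(T/\nu)\}},\qquad \kappa=\frac1{4\sqrt r}.
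\end{gathered}
\end{equation}
Up to a constant, $\sigma$ is the usual Gaussian noise level for $T$ releases. We always have $r\le4\nu$. If $T\ge\delta^{-\gamma}$ for some $\gamma>0$, then $r$ is bounded by a constant that depends only on $\gamma$.

\subsection{Problem Statement}
We address three questions.
\begin{itemize}
\item[(a)] Can every $B$-bit compressor be made private with energy of order $B\sigma^2$, up to logarithmic factors in $1/\delta$?
\item[(b)] What accuracy does such a perturbation give?
\item[(c)] Can the energy be reduced further, or be attained by ordinary additive noise?
\end{itemize}

\section{Algorithm Development}\label{sec:alg}
We describe one turn and rescale $\R^d$ so that $\sigma=1$. A compressor with one message needs no perturbation. We therefore assume $|\Y|\ge2$, so that $\eta=\min_y\ell(y)/10$ is positive.

\subsection{Smooth Cell Scores}
The squared distance to a cell need not be differentiable. The regularization of Lasry and Lions~\cite{ll} repairs this with constants independent of $d$.

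\begin{lemma}\label{lem:smooth}
For every $y\in\Y$ there is a $C^\infty$ function $\rho_y$ such that $\|\nabla^2\rho_y\|\le2$ and, for all $x$,
\[
\tfrac12\dist(x,A_y)^2-\eta\le\rho_y(x)\le\dist(x,A_y)^2+\eta .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

Put $\lambda_y=\ell(y)\ln2$. The score of message $y$ is
\begin{equation}\label{eq:score}
\psi_y(x)=-\frac\kappa2\rho_y(x)-2\lambda_y .
\end{equation}
It favors nearby cells and short messages, and $\|\nabla^2\psi_y\|\le\kappa$.

\subsection{Linearized Gaussian Selection}
A vector $Z\sim\mathcal N(u,I)$ lies at distance about $\sqrt d$ from $u$. Curvature can then shift a score by an amount of order $\kappa d$. We avoid this by using tangent planes. Given points $m=(m_y)_{y\in\Y}$, define
\begin{align*}
h_y(z)&=\psi_y(m_y)+\ip{\nabla\psi_y(m_y)}{z-m_y},\\
\Lambda(z)&=\ln\sum_{y}e^{h_y(z)},\qquad \pi_y(z)=e^{h_y(z)-\Lambda(z)}.
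\end{align*}
Draw $Z\sim\mathcal N(u,I)$, and then draw $Y=y$ with probability $\pi_y(Z)$. Write
\[
p_y=\Prb\{Y=y\}>0,\qquad \Phi_y(u,m)=\E[Z\mid Y=y].
\]
Both are smooth in $(u,m)$, because every derivative of $\pi_y$ in $m$ grows at most polynomially in $z$, locally uniformly in $m$.

We use two properties of this experiment. First, $\pi_y$ is log-concave. By Lemma~\ref{lem:bl} in Appendix~\ref{app:useful}, for every $w\in\R^d$,
\begin{equation}\label{eq:moments}
\begin{aligned}
\E[\ip{w}{Z-\Phi_y}^2\mid Y=y]&\le\|w\|^2,\\
\E[|\ip{w}{Z-\Phi_y}|^r\mid Y=y]&\le(\sqrt r\,\|w\|)^r .
\end{aligned}
\end{equation}
These bounds hold however small $p_y$ is. Second, Lemma~\ref{lem:mean}, the bound $\pi_y\le1$ and Jensen's inequality give, in this order,
\begin{equation}\label{eq:chain}
\begin{aligned}
\tfrac12\|\Phi_y-u\|^2&\le\E[\ln\pi_y(Z)\mid Y=y]-\ln p_y\\
&\le-\ln p_y\le\E\Lambda(Z)-h_y(u).
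\end{aligned}
\end{equation}

\subsection{The Centroid Condition}
Moving $m_y$ in a direction $v_y$ changes $h_y(z)$ at the rate
\begin{equation}\label{eq:a}
a_y(z)=\ip{\nabla^2\psi_y(m_y)v_y}{z-m_y}.
\end{equation}
The obvious choice $m_y=u$ does not keep this rate small. Selecting one of $2^B$ messages can shift the conditional mean of $Z$ by order $\sqrt B$, and this shift enters~\eqref{eq:a}. We instead require
\begin{equation}\label{eq:fixed}
m_y=\Phi_y(u,m)\quad\text{for all }y\in\Y .
\end{equation}
Then $a_y(Z)$ has mean zero given $Y=y$. Condition~\eqref{eq:fixed} has the form of the centroid condition in Lloyd quantization and Bregman clustering~\cite{lloyd,banerjee}. Here it removes the selection bias from the privacy loss.

For $v=(v_y)_{y\in\Y}$, define the norm $\|v\|_*=(\sum_yp_y\|v_y\|^r)^{1/r}$.

\begin{lemma}\label{lem:var}
Suppose that $(u,m)$ satisfies~\eqref{eq:fixed}, and vary $(u,m)$ in any direction $(g,v)$. The derivative of the log-density of $(Z,Y)$ is $\ip{g}{Z-u}+R$, where $\E R=0$ and
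\begin{align}
(\E|R|^r)^{1/r}&\le\tfrac12\|v\|_*,\label{eq:R}\\
\|D\Phi[g,v]\|_*&\le\|g\|+\tfrac12\|v\|_* .\label{eq:DPhi}
\end{align}
\end{lemma}
\begin{proof}
The Gaussian factor contributes $\ip{g}{Z-u}$. The factor $\pi_Y(Z)$ contributes
\[
R=a_Y(Z)-\E[a_Y(Z)\mid Z].
\]
Since $m_y=\Phi_y$, the second bound in~\eqref{eq:moments} gives
\[
(\E|a_Y(Z)|^r)^{1/r}\le\kappa\sqrt r\,\|v\|_*=\tfrac14\|v\|_* .
\]
Conditional expectation contracts $L^r$, so~\eqref{eq:R} follows.

Differentiating the conditional mean gives
\[
D\Phi_y[g,v]=\E\big[(Z-m_y)(\ip{g}{Z-m_y}+R)\mid Y=y\big].
\]
Here $\ip{g}{Z-u}$ was replaced by $\ip{g}{Z-m_y}$, which is allowed because $Z-m_y$ is conditionally centered. Take the inner product with a unit vector. The Cauchy--Schwarz inequality and the first bound in~\eqref{eq:moments} yield
\[
\|D\Phi_y[g,v]\|\le\|g\|+\big(\E[R^2\mid Y=y]\big)^{1/2}.
\]
As $r\ge2$, the inequalities of Minkowski and Jensen give $\|D\Phi[g,v]\|_*\le\|g\|+(\E|R|^r)^{1/r}$. This proves~\eqref{eq:DPhi}.
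\end{proof}

\begin{lemma}\label{lem:branch}
There is a smooth map $u\mapsto m(u)$, defined on all of $\R^d$, that solves~\eqref{eq:fixed}.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:branch}.
\end{proof}

We fix one such map for each compressor and noise level, without reference to the data. Algorithm~\ref{alg} summarizes the resulting mechanism.

\begin{algorithm}[t]
\caption{Centroid-Linearized Perturbation (one turn)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Private vector $u$; public $\C,\ell,\Delta,T,\eps,\delta$.
\STATE Compute~\eqref{eq:param}. Divide $u$ and all cells by $\sigma$.
\STATE Form the scores~\eqref{eq:score} and their tangent planes $h_y$ at the points $m_y(u)$.
\STATE Draw $Z\sim\mathcal N(u,I)$ with fresh private randomness.
\STATE Privately draw $Y=y$ with probability $\pi_y(Z)$.
\STATE Choose $\tilde u\in A_Y$ with $\|\tilde u-u\|^2\le\dist(u,A_Y)^2+\eta$.
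\STATE Undo the scaling and send $\C(\tilde u)=Y$.
\end{algorithmic}
\end{algorithm}

\section{Privacy Analysis}\label{sec:privacy}
Let $u$ move in a direction $g$, and let $m=m(u)$ follow it with velocity $v$. Differentiating~\eqref{eq:fixed} gives $v=D\Phi[g,v]$. Hence $\|v\|_*\le2\|g\|$ by~\eqref{eq:DPhi}. By Lemma~\ref{lem:var}, the derivative of the log-density of $(Z,Y)$ is
\begin{equation}\label{eq:key}
\ip{g}{Z-u}+R,\quad \E R=0,\quad \E|R|^r\le\|g\|^r .
\end{equation}
The first term is that of the Gaussian mechanism. The bound on the second depends neither on $d$ nor on the compressor.

\begin{theorem}\label{thm:privacy}
Suppose that Assumption~\ref{ass} holds, $0<\eps\le1$ and $0<\delta\le1/e$. If every turn uses Algorithm~\ref{alg}, then the transcript is $(\eps,\delta)$-DP.
\end{theorem}
\begin{proof}
It suffices to prove the claim for each value of the seed. Fix neighboring datasets that differ at agent $i$.

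\emph{Step 1: Interpolation.} At a turn of agent $i$, a given history determines vectors $u$ and $u'$ under the two datasets. For $s\in[0,1]$, let $P_s$ be the law of the transcript when this agent always uses $(1-s)u+su'$. After rescaling, the direction $g=(u'-u)/\sigma$ satisfies
\[
\|g\|\le c:=\eps/w,\qquad w:=6\sqrt{T\nu}.
\]
There are finitely many transcripts, and the probability of each is a product over turns. Only the factors of agent $i$ depend on $s$. The logarithmic derivative of such a factor is the conditional expectation of the sum in~\eqref{eq:key} given the history and the message. Later messages carry no further information on the Gaussian vector of that turn. Therefore
\begin{equation}\label{eq:derivative}
\frac{d}{ds}P_s(\mathcal O)=c\,\E_s[S\mathbf 1_{\mathcal O}],\qquad S=\sum_{t=1}^T(N_t+Q_t).
\end{equation}
Here $cN_t$ and $cQ_t$ are the two terms of~\eqref{eq:key} at the $t$-th turn of agent $i$. Both are zero if there is no such turn. Given everything before that turn, $N_t$ is a centered Gaussian variable of variance at most one. Likewise, $Q_t$ has conditional mean zero and conditional $r$-th absolute moment at most one.

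\emph{Step 2: The upper tail of $S$.} Put
\[
a=\sqrt{\nu/T},\quad K=\max\{\sqrt e,1/a\},\quad \bar Q_t=\min\{Q_t,K\}.
\]
The definition of $r$ gives $K^{2-r}=\delta$.

If $K=1/a$, then $a\bar Q_t\le1$. The inequality $e^x\le1+x+x^2$ for $x\le1$ bounds the conditional mean of $e^{a\bar Q_t}$ by $1+a^2$. Otherwise $a\sqrt e\ge1$, and $a\bar Q_t\le a\sqrt e\le ea^2$. In both cases the conditional mean of $e^{a\bar Q_t}$ is at most $e^{3a^2}$.

By Cauchy--Schwarz, the conditional mean of $e^{a(N_t+\bar Q_t)/2}$ is at most $e^{7a^2/4}$. Thus $\bar S=\sum_t(N_t+\bar Q_t)$ satisfies $\E_se^{a\bar S/2}\le e^{7\nu/4}$. Using $(x)_+\le e^{x-1}$ and $aw=6\nu$, we obtain
\[
\E_s(\bar S-w)_+\le\frac{2}{ea}\,e^{7\nu/4-3\nu}\le\frac{w\delta}{8}.
\]
The inequality $(x-K)_+\le|x|^r/(rK^{r-1})$ gives
\[
\E_s(S-\bar S)\le\frac{T}{rK^{r-1}}=\frac{T\delta}{rK}\le\frac{w\delta}{12}.
\]
Adding the two bounds gives $\E_s(S-w)_+\le w\delta/4$.

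\emph{Step 3: Integration.} Since $cw=\eps$, equation~\eqref{eq:derivative} now implies
\[
\frac{d}{ds}P_s(\mathcal O)\le\eps P_s(\mathcal O)+\frac{\eps\delta}{4}.
\]
Hence $P_1(\mathcal O)\le e^\eps P_0(\mathcal O)+(e^\eps-1)\delta/4$. The last term is at most $\delta$.
\end{proof}

\begin{remark}
The number $T$ counts only the turns of the agent itself. A schedule that activates each agent in a fraction $p$ of the iterations therefore multiplies $\sigma^2$ by $p$, even though the schedule is public. An event-triggered silence does count as a turn, because it depends on the data.
\end{remark}

\section{Accuracy and Convergence Analysis}\label{sec:conv}
The next theorem completes the answer to question (a).

\begin{theorem}\label{thm:energy}
For every dimension, every compressor and every $u\in\R^d$, Algorithm~\ref{alg} satisfies
\[
\E\|\tilde u-u\|^2\le25\sqrt r\,\sigma^2\,\ell(\C(u))
\]
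and $\E\,\ell(\C(\tilde u))\le3\,\ell(\C(u))$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

For a $B$-bit compressor, the energy is therefore at most
\begin{equation}\label{eq:main}
900\sqrt r\;\frac{BT\Delta^2\ln(1/\delta)}{\eps^2},\qquad \sqrt r\le2\sqrt{\ln(1/\delta)} .
\end{equation}
We have not optimized the constant.

\begin{remark}
For $\mathtt{Top}_k$ with $b$-bit values, the ratio of~\eqref{eq:main} to $d\sigma^2$ is $25\sqrt r\,k(b+\log_2d)/d$. This is the $k/d$ scaling sought in~\cite{huo}, up to the precision and logarithmic factors. It does not validate the Gaussian calibration used there. Our perturbation is different, and our $\Delta$ is the sensitivity of the vector that is actually compressed.
\end{remark}

\begin{remark}
Suppose that an agent knows its $T$ input vectors before it speaks. An encoder with memory, such as error feedback, is then a single $BT$-bit compressor on $\R^{dT}$ with sensitivity $\Delta\sqrt T$. One use of Algorithm~\ref{alg} gives average energy $O(BT\Delta^2\nu^{3/2}/\eps^2)$ per vector.
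\end{remark}

We turn to question (b). Assume that the graph is strongly connected and that messages are relayed to all agents. At iteration $t$, agent $i$ applies Algorithm~\ref{alg} to $u_{i,t}=\nabla f_i(x_t)$ with a compressor $\C_{i,t}$. Its message is decoded, using the history, into a vector $\hat g_{i,t}$. Starting from a public $x_0$, all agents set
\begin{equation}\label{eq:gd}
x_{t+1}=x_t-\frac1{nL}\sum_{i=1}^n\hat g_{i,t}.
\end{equation}
We call a compressor \emph{$\tau$-accurate} if the decoded vector always lies within $\tau$ of the projection of its input onto the ball of radius $G$. Let
\[
N=\frac1n\sum_{i=1}^n\sum_{t=0}^{T-1}\E\,\ell(\C_{i,t}(u_{i,t})).
\]
This is the number of bits per agent that the unperturbed gradients would need along the trajectory~\eqref{eq:gd}.

\begin{corollary}\label{cor:conv}
Let $f$ be $L$-smooth and bounded below by $f^*$. Suppose that $\|\nabla l_i\|\le G$ for all records and that the compressors are $\tau$-accurate. With $\Delta=2G/q$, the first $T$ iterations of~\eqref{eq:gd} are $(\eps,\delta)$-DP, and
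\begin{align*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le{}&\frac{2L(f(x_0)-f^*)}{T}+2\tau^2\\
&+\frac{7200\sqrt r\,G^2N\ln(1/\delta)}{q^2\eps^2}.
\end{align*}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
The privacy term involves the dimension only through $N$. For instance, if all local gradients are within $\tau/2$ of $k$-sparse vectors, a sparse code gives $N=O(kT\log(2d+dG/\tau))$. Dense gradients may need $N\ge d$, which is consistent with the lower bound of~\cite{arora}. For codes that reconstruct their input, a comparable bound can be obtained by replacing the encoder with a noisy projection~\cite{ntz}. Theorems~\ref{thm:privacy} and~\ref{thm:energy} also cover messages that do not approximate the input, such as the output of a local solver.
\end{remark}

Taking the compressor to be an exact solver gives a selection theorem.

\begin{corollary}\label{cor:select}
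Let $F_1,\dots,F_M:\R^d\to\R$ be $1$-Lipschitz in the Euclidean norm, and let $u=u(\mathcal D)$ have Euclidean sensitivity $\Delta$. For $0<\eps\le1$ and $0<\delta\le1/e$, there is an $(\eps,\delta)$-DP index $Y$ such that
\[
\E F_Y(u)-\min_yF_y(u)\le\frac{85\,\Delta\sqrt{\log_2M}\,\ln^{3/4}(1/\delta)}{\eps}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
The exponential mechanism has error $O(\Delta\log M/\eps)$. For scores that are only known to have bounded sensitivity, the order $\log M$ is necessary even under approximate DP~\cite{su17}. Gaussian noise gives $\sqrt{\log M}$ when the $F_y$ are affine. Corollary~\ref{cor:select} requires no linearity, convexity or smoothness. Each $F_y$ may, for example, be the value of an inner minimax problem with arbitrarily many variables. Applied to a net of a ball in $\R^k$, the corollary globally minimizes any $F(x,u)$ that is Lipschitz in both arguments, with error growing as $\sqrt k$ up to logarithms.
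\end{remark}

\section{Lower Bounds}\label{sec:lower}
We finally answer question (c). In this section the private data are the input vectors themselves. Two inputs are neighboring if corresponding vectors are within distance $\Delta$. The proof of Theorem~\ref{thm:privacy} applies to this relation without change. Let $\C_B$ return the signs of the first $B$ coordinates, with the sign of zero taken to be $1$.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1$ and $\Delta>0$.
\begin{itemize}
\item[i)] Let $B\le d$, $BT\ge64\ln(1/\delta)$ and $0<\delta\le\min\{1/e,\eps^2/(BT)\}$. Consider any randomized map from $(u_t)_{t=1}^T$ to $(\tilde u_t)_{t=1}^T$ for which $(\C_B(\tilde u_t))_{t=1}^T$ is $(\eps,\delta)$-DP. For some input,
\[
\frac1T\sum_{t=1}^T\E\|\tilde u_t-u_t\|^2\ge2^{-18}\,\frac{BT\Delta^2\ln(1/\delta)}{\eps^2}.
\]
\item[ii)] Let $d\ge2$ and $\delta\le\eps\le1/8$. There is a one-bit compressor $\C$ with the following property. If the law of $\xi$ does not depend on $u$ and $\C(u+\xi)$ is $(\eps,\delta)$-DP, then $\E\|\xi\|^2\ge(d-1)\Delta^2/(48\eps)^2$.
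\item[iii)] Let $11\le B\le d$. If $\C_B(\tilde u)$ is $(\eps,0)$-DP, then $\E\|\tilde u-u\|^2\ge B^2\Delta^2/(32\eps)^2$ for some $u$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part i) adapts the fingerprinting and group privacy argument of~\cite{su16}, and part iii) adapts the packing argument of~\cite{ht}. In the range of part i), the bound~\eqref{eq:main} is optimal up to a factor $O(\sqrt r)$. If also $T\ge\delta^{-\gamma}$, the least energy that suffices for all $B$-bit compressors is
\[
\Theta\big(BT\Delta^2\ln(1/\delta)/\eps^2\big),
\]
with constants depending only on $\gamma$. Part ii) holds even when the law of the noise is designed for the compressor.

\section{Conclusion}\label{sec:conclusion}
Under a Euclidean sensitivity bound, a $B$-bit message can be made private with a perturbation whose energy is linear in $B$ and independent of the dimension. This holds for every compressor. The linear dependence is optimal, and it requires both an input-dependent perturbation and $\delta>0$.

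Three questions remain open. The first is whether the perturbation can have mean zero, so that it averages out over agents and iterations. The second is which compressors admit an efficient implementation. The third is whether interactive algorithms with hidden state can be treated without paying for the sensitivity of that state.

\appendices
\section{Some Useful Lemmas}\label{app:useful}
\begin{lemma}[{\cite[Theorem~5.1]{bl}}]\label{lem:bl}
Suppose that the law of $X$ has a log-concave density with respect to $\mathcal N(u,I)$. For $w\in\R^d$ and $\alpha\ge1$,
\[
\E|\ip{w}{X-\E X}|^\alpha\le\|w\|^\alpha\,\E|Z_0|^\alpha,
\]
where $Z_0$ is a standard scalar Gaussian variable.
\end{lemma}
We combine this with $\E|Z_0|^\alpha\le\alpha^{\alpha/2}$.

\begin{lemma}\label{lem:mean}
Every law $P$ on $\R^d$ with mean $\mu$ satisfies $\KL(P\,\|\,\mathcal N(u,I))\ge\frac12\|\mu-u\|^2$.
\end{lemma}
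\begin{proof}
The difference of the two sides is $\KL(P\,\|\,\mathcal N(\mu,I))$.
\end{proof}

\begin{lemma}[Group privacy]\label{lem:group}
Let two inputs be joined by $k$ steps between neighbors. The corresponding output laws $P,P'$ of an $(\eps,\delta)$-DP mechanism satisfy $P'(\mathcal O)\le e^{k\eps}(P(\mathcal O)+\delta/\eps)$.
\end{lemma}
\begin{proof}
Apply the definition $k$ times and use $\sum_{j=0}^{k-1}e^{j\eps}\le e^{k\eps}/\eps$.
\end{proof}

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
Write $D(x)=\dist(x,A_y)$ and set
\[
\rho^0(x)=\sup_z\big\{\tfrac12D(z)^2-\|x-z\|^2\big\}.
\]
Taking $z=x$ gives $\rho^0\ge D^2/2$. Since $D$ is $1$-Lipschitz,
\[
\rho^0(x)\le\sup_{t\ge0}\big\{\tfrac12(D(x)+t)^2-t^2\big\}=D(x)^2 .
\]
The function $\rho^0(x)+\|x\|^2$ is a supremum of affine functions, so it is convex. Moreover,
\[
\rho^0(x)-\|x\|^2=\tfrac12\sup_z\big\{D(z)^2-\|z\|^2-\|z-2x\|^2\big\}.
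\]
The function $D(z)^2-\|z\|^2$ is an infimum of affine functions. The expression in braces is thus jointly concave in $(x,z)$, and its supremum over $z$ is concave in $x$.

Let $\rho_y$ be the convolution of $\rho^0$ with a smooth, even, compactly supported probability density whose second moment is $\eta$. Both functions $\|x\|^2\pm\rho_y(x)$ are convex, so $\|\nabla^2\rho_y\|\le2$. Jensen's inequality for $\|x\|^2\pm\rho^0(x)$ gives $|\rho_y-\rho^0|\le\eta$.

\section{Proof of Lemma~\ref{lem:branch}}\label{app:branch}
For arbitrary $(u,m)$, let $b=\max_y\|m_y-u\|$. The Hessian bound on $\psi_y$ gives
\begin{align*}
|h_y(u)-\psi_y(u)|&\le\kappa b^2/2,\\
\tfrac12\|\nabla\psi_y(m_y)\|^2&\le\|\nabla\psi_y(u)\|^2+\kappa^2b^2 .
\end{align*}
By Jensen's inequality and the Gaussian moment generating function,
\[
\E\Lambda(Z)\le\ln\sum_y\exp\big(h_y(u)+\tfrac12\|\nabla\psi_y(m_y)\|^2\big).
\]
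Define the continuous nonnegative function
\[
\Gamma(u)=\ln\sum_ye^{\psi_y(u)+\|\nabla\psi_y(u)\|^2}-\min_y\psi_y(u).
\]
Since $r\ge2$, we have $\kappa+\kappa^2\le1/4$. Inequality~\eqref{eq:chain} therefore yields
\[
\|\Phi_y(u,m)-u\|^2\le2\Gamma(u)+b^2/2 .
\]
Thus $\Phi(u,\cdot)$ maps the compact convex set $\{m:b^2\le4\Gamma(u)\}$ into itself, and every fixed point lies in this set. Brouwer's theorem gives a fixed point for each $u$.

Let $\mathcal M$ be the closed set of pairs $(u,m)$ that satisfy~\eqref{eq:fixed}. We have just shown that its projection onto the first component is surjective and proper. At every point of $\mathcal M$, inequality~\eqref{eq:DPhi} with $g=0$ shows that $I-D_m\Phi$ is invertible. By the implicit function theorem, $\mathcal M$ is a smooth manifold and the projection is a local diffeomorphism.

A proper surjective local diffeomorphism is a covering map. Since $\R^d$ is simply connected, this covering has a global smooth section $u\mapsto(u,m(u))$.

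\section{Proof of Theorem~\ref{thm:energy}}\label{app:energy}
Work in the units $\sigma=1$, and let $m=m(u)$ and $o=\C(u)$. Apply~\eqref{eq:chain} to the message $o$. By~\eqref{eq:fixed} and the Hessian bound,
\begin{align*}
\E\Lambda(Z)&\ge h_o(u)+\tfrac12\|m_o-u\|^2\\
&\ge\psi_o(u)+\tfrac{1-\kappa}{2}\|m_o-u\|^2\ge-2\lambda_o-\kappa\eta/2 .
\end{align*}
The last step uses $u\in A_o$ and Lemma~\ref{lem:smooth}.

Condition~\eqref{eq:fixed} also gives $\E[h_y(Z)\mid Y=y]=\psi_y(m_y)$. Averaging the first inequality in~\eqref{eq:chain} with weights $p_y$, we obtain
\[
\tfrac12\E\|m_Y-u\|^2\le\E\psi_Y(m_Y)-\E\Lambda(Z)+H(Y).
\]
We have $H(Y)\le\E\lambda_Y$, because $\sum_ye^{-\lambda_y}\le1$. Lemma~\ref{lem:smooth} gives
\[
\psi_y(m_y)\le-\tfrac\kappa4\dist(m_y,A_y)^2-2\lambda_y+\kappa\eta/2 .
\]
Combining these bounds,
\begin{equation}\label{eq:budget}
\E\Big[\tfrac12\|m_Y-u\|^2+\tfrac\kappa4\dist(m_Y,A_Y)^2+\lambda_Y\Big]\le2\lambda_o+\kappa\eta .
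\end{equation}
Since $\eta\le\ell(o)/10$, this proves the bound on the expected length.

By the triangle and Cauchy--Schwarz inequalities, $\dist(u,A_Y)^2$ is at most $2+4/\kappa$ times the sum of the first two terms in the brackets of~\eqref{eq:budget}. Hence
\begin{align*}
\E\|\tilde u-u\|^2&\le(2+4/\kappa)(2\lambda_o+\kappa\eta)+\eta\\
&\le(2+16\sqrt r)(2\ln2)\,\ell(o)+6\eta\\
&\le25\sqrt r\,\ell(o).
\end{align*}
Undoing the scaling multiplies the energy by $\sigma^2$.

\section{Proofs of Corollaries~\ref{cor:conv} and~\ref{cor:select}}\label{app:cor}
\emph{Corollary~\ref{cor:conv}.} The iterate $x_t$ is a function of the history. Assumption~\ref{ass} thus holds with $\Delta=2G/q$, and Theorem~\ref{thm:privacy} gives privacy.

Write $\hat g_t=\frac1n\sum_i\hat g_{i,t}$. Smoothness implies
\[
\|\nabla f(x_t)\|^2\le2L\big(f(x_t)-f(x_{t+1})\big)+\|\hat g_t-\nabla f(x_t)\|^2 .
\]
Projection onto the ball of radius $G$ is nonexpansive and fixes $u_{i,t}$. Therefore
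\[
\|\hat g_t-\nabla f(x_t)\|^2\le2\tau^2+\frac2n\sum_i\|\tilde u_{i,t}-u_{i,t}\|^2 .
\]
Average over $t$ and apply Theorem~\ref{thm:energy} conditionally on each history. The last term contributes at most $50\sqrt r\,\sigma^2N/T$, where $\sigma^2=144G^2T\nu/(q^2\eps^2)$.

\emph{Corollary~\ref{cor:select}.} Let $\C(x)$ be the smallest index that minimizes $F_y(x)$, and take $\ell\equiv\log_2M$ and $T=1$. The index $Y=\C(\tilde u)$ is private by Theorem~\ref{thm:privacy}. The Lipschitz condition gives
\[
F_Y(u)\le\min_yF_y(u)+2\|\tilde u-u\| .
\]
By Theorem~\ref{thm:energy}, the last term has expectation at most $10r^{1/4}\sigma\sqrt{\log_2M}$. Substitute $\sigma=6\Delta\sqrt\nu/\eps$ and $r\le4\nu$, and note that $60\sqrt2<85$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{Part i).} Put $J=BT$ and $\nu=\ln(1/\delta)$. The hypotheses give $J\ge64$ and $\nu\ge\ln J>4$. Define
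\[
k=\Big\lfloor\frac{\nu}{4\eps}\Big\rfloor\ge\frac{\nu}{8\eps},\qquad
M=\Big\lfloor\frac{J}{64\nu}\Big\rfloor\ge\frac{J}{128\nu},
\]
and $a=k\Delta/\sqrt B$. Then
\[
E_0:=a^2BM/32\ge2^{-18}J\Delta^2\nu/\eps^2 .
\]
Suppose that the average energy is at most $E_0$ for every input.

Stack the first $B$ coordinates of the $T$ inputs into $u\in\R^J$, and set all other coordinates to zero. Take $u=a\sum_{j=1}^Mz_j$, where the $z_j$ are independent and uniform on $\{\pm1\}^J$. Let $Y\in\{\pm1\}^J$ be the released signs. Wherever $Y$ and $u$ disagree in sign, the perturbation is at least the magnitude of that coordinate of $u$. Thus
\[
\ip{Y}{u}\ge\|u\|_1-2\|\tilde u-u\|_1 .
\]
A sum of $M$ independent uniform signs has expected magnitude at least $\sqrt{M/2}$~\cite{szarek}, so $\E\|u\|_1\ge Ja\sqrt{M/2}$. Also,
\[
\E\|\tilde u-u\|_1\le\sqrt{JTE_0}=Ja\sqrt{M/32}.
\]
Hence $\E\ip{Y}{u}\ge Ja\sqrt{M/8}$, and some $j$ satisfies $\E\ip{Y}{z_j}\ge J/\sqrt{8M}$. Since $\ip{Y}{z_j}\le J$,
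\begin{equation}\label{eq:trace}
\Prb\Big\{\ip{Y}{z_j}\ge\frac{J}{\sqrt{32M}}\Big\}\ge\frac1{\sqrt{32M}}>\frac2{\sqrt J}\ge\frac{2\sqrt\delta}{\eps}.
\end{equation}

Now use the input $u-az_j$ instead. The output is then independent of $z_j$. By Hoeffding's inequality, the event in~\eqref{eq:trace} has probability at most $e^{-J/(64M)}\le\delta$. The two inputs are joined by $k$ steps between neighbors. Apply Lemma~\ref{lem:group} for each value of $(z_1,\dots,z_M)$ and average. The probability in~\eqref{eq:trace} is then at most $e^{k\eps}(\delta+\delta/\eps)\le2\delta^{3/4}/\eps$, a contradiction.

\emph{Part ii).} Put $w=\Delta/(48\eps)$ and $W=6w\sqrt d$. For $x\in\R^d$, let $j(x)\in\{1,\dots,d-1\}$ be the smallest index for which $jW$ is nearest to the last coordinate of $x$. Let $\C(x)$ be the sign of coordinate $j(x)$.

Suppose that $\E\|\xi\|^2\le(d-1)w^2$. Then $\E\xi_j^2\le w^2$ for some $j<d$. By Markov's inequality, each of the events $|\xi_j|\ge3w$ and $|\xi_d|\ge W/2$ has probability at most $1/9$.

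Let $u^\pm$ have last coordinate $jW$, coordinate $j$ equal to $\pm3w$, and zeros elsewhere. Then $\C(u^\pm+\xi)=\pm1$ with probability at least $7/9$. The two output laws are therefore at total variation distance at least $5/9$.

The inputs $u^+$ and $u^-$ are joined by $\lceil1/(8\eps)\rceil\le1/(4\eps)$ steps between neighbors. Each step changes the output law by at most $\eps+\delta\le2\eps$ in total variation. The total is at most $1/2$, a contradiction.

\emph{Part iii).} Suppose that the energy never exceeds $w^2$, where $w=B\Delta/(32\eps)$. For $z\in\{\pm1\}^B$, take the input $4wz/\sqrt B$, padded with zeros. With probability at least $1/2$, the squared perturbation is at most $2w^2$. In that case the output differs from $z$ in at most $B/8$ places.

At the input $0$, the same event has probability at most $e^{-9B/32}$ on average over uniform $z$, by Hoeffding's inequality. The two inputs are joined by $k=\lceil4w/\Delta\rceil$ steps, and $k\eps\le B/8+1$. Lemma~\ref{lem:group} gives $1/2\le e^{1-5B/32}$, which is false for $B\ge11$.

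\end{document}
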